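# CHUNG'S LAW OF THE ITERATED LOGARITHM AND SMALL BALL PROBABILITIES FOR THE WEIGHTED EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $V_N$ be the weighted empirical process of i.i.d. Uniform $[0,1]$ variables, with real weights $c_i$ such that $\sigma_N^2=c_1^2+\dots+c_N^2\to\infty$. We study the almost sure constant
$$\chi=\liminf_{N\to\infty}\ (\log\log\sigma_N^2)^{1/2}\,\|V_N\|_\infty/\sigma_N .$$
Under Kolmogorov's condition on the weights, $\chi=\pi/\sqrt8$, and the $o(1)$ in that condition cannot be replaced by any positive constant. Without the condition, the possible values of $\chi$ form exactly the interval $[\frac12\sqrt{\log 2},\infty]$. For positive weights we give a formula for $\chi$ in terms of a linear delay equation, with no regularity assumption. It rests on a two-sided small ball estimate that is uniform over all positive weights.

## 1. SUMMARY

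Vanderzanden (1980) showed that Finkelstein's (1971) functional law of the iterated logarithm holds for the weighted empirical process when the weights satisfy Kolmogorov's condition. His theorem describes how large the process becomes. The limit set contains the zero function, so the normalized process also returns arbitrarily close to zero, but the theorem gives no rate for this. We ask how small the process becomes, and how the answer depends on the weights.

Section 2 contains three answers. Theorem 2.2.1 shows that Vanderzanden's hypothesis gives the same lower limit as equal weights, and that it is sharp for this purpose. Theorem 2.2.2 finds the least possible lower limit over all real weights. Theorem 2.2.3 evaluates the lower limit for all positive weights. The proofs depend on the small ball estimates of Section 3. The analytic facts needed there are proved in Section 4.

## 2. CHUNG'S LAW OF THE ITERATED LOGARITHM FOR THE WEIGHTED EMPIRICAL PROCESS

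### 2.1. Introduction

Let $Y_1,Y_2,\dots$ be i.i.d. Uniform $[0,1]$. Throughout this section $c_1,c_2,\dots$ are nonzero real numbers with $\sigma_N^2=\sum_{i\le N}c_i^2\to\infty$. Write $\|\cdot\|$ for the supremum norm and put
$$V_N(t)=\sum_{i=1}^Nc_i[\mathbf 1(Y_i\le t)-t],\qquad r_N=\frac{\sigma_N}{\sqrt{\log\log\sigma_N^2}},\qquad \chi=\liminf_{N\to\infty}\frac{\|V_N\|}{r_N}.$$
By the zero-one law, $\chi$ is almost surely constant. Kolmogorov's condition, the hypothesis of Theorem 2.2.1 in Vanderzanden (1980), is
$$\lim_{N\to\infty}\ \max_{i\le N}c_i^2/r_N^2=0. \tag{2.1.1}$$

Lower limits of this kind go back to Chung (1948), who treated maxima of partial sums. For later work on partial sums see Einmahl and Mason (1994), Shao (1995) and Kesten (1997). Mogul'skii (1979) proved that $\chi=\pi/\sqrt8$ when all $c_i=1$, and Varron (2012) gives functional results for that case. We know of no earlier determination of $\chi$ for general weights.

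A Gaussian coupling of Komlós–Major–Tusnády type does not settle the question even under (2.1.1). At the relevant probabilities its error bound has order $\max|c_i|\log\log\sigma_N^2$, which may exceed $r_N$.

We need some notation. For positive vectors $c=(c_1,\dots,c_N)$ and $z=(z_1,\dots,z_N)$, let $h_z$ be the piecewise polynomial determined by
$$h_z(x)=0\quad(x<0),\qquad h_z(x)=1-\sum_{i=1}^Nz_i\int_0^xh_z(y-c_i)\,dy\quad(x\ge0). \tag{2.1.2}$$
With $C=\sum c_i$, define
$$J(c,\ell)=\sup\Big\{\sum_{i=1}^N\log(eCz_i):\ h_z>0\text{ on }[0,\ell]\Big\}. \tag{2.1.3}$$
This is unchanged when $c$ and $\ell$ are multiplied by the same positive number, and it is infinite when $\ell\le\max c_i$. We write $J_N(\ell)$ for its value on the first $N$ weights.

Finally, let $\mathcal I_k=\{N:e^k\le\sigma_N^2<e^{k+1}\}$ for $k\ge2$. A maximum over an empty set is $0$, and $\inf\emptyset=\infty$.

### 2.2. The value of the lower limit

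**Theorem 2.2.1.** If (2.1.1) holds, then $\chi=\pi/\sqrt8$. On the other hand, for every $\kappa>0$ there are positive weights with
$$\limsup_{N\to\infty}\max_{i\le N}c_i^2/r_N^2\le\kappa\qquad\text{and}\qquad\chi<\pi/\sqrt8 .$$

**Theorem 2.2.2.** For all real weights with $\sigma_N\to\infty$,
$$\chi\ge\tfrac12\sqrt{\log2},$$
and every value in $[\frac12\sqrt{\log2},\infty]$ occurs. Moreover, let $\mathcal K(K)$ be the set of $k$ such that $\max_{i\le N}|c_i|\le Kr_N$ for some $N\in\mathcal I_k$. Then $\chi<\infty$ if and only if $\sum_{k\in\mathcal K(K)}k^{-\delta}=\infty$ for some $K,\delta>0$.

**Theorem 2.2.3.** For all positive weights with $\sigma_N\to\infty$,
$$\chi=\inf\Big\{a>0:\ \sum_k\ \max_{N\in\mathcal I_k}\exp\{-J_N(2ar_N)\}=\infty\Big\}. \tag{2.2.1}$$

The theorems follow from the results of Sections 3 and 4 and the next two lemmas.

**Lemma 2.2.1.** Let $P_k(a)=\max_{N\in\mathcal I_k}P(\|V_N\|\le ar_N)$.

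(i) If $\sum_kP_k(a)\log k<\infty$, then $\chi\ge a$.

(ii) If $\sum_kP_k(a)/\log k=\infty$, then $\chi\le a$.

**Lemma 2.2.2.** Fix $N$ and positive numbers $r,\eta,\ell$.

(i) If $\max|c_i|\le r/4$, then $P(\|V_N\|\le r)\ge\exp(-25\sigma_N^2/r^2)$.

(ii) If all $c_i\in[2\eta,\ell]$, then $P(\|V_N\|\le\ell/2+\eta)\ge(2\eta/(e\ell))^N$.

(iii) If all $c_i\in[-2\eta,\ell]$, then $P(\|V_N\|\le\ell/2+9\eta)\ge\exp(-K\sigma_N^2)$, where $K$ depends only on $\ell$ and $\eta$.

We prove these after deducing the theorems. We shall also use
$$\|V_N\|\ge\tfrac12\max_{i\le N}|c_i|\ \text{ a.s.},\qquad E\|V_N\|\le4\sigma_N,\qquad P(\|V_N\|>(4+x)\sigma_N)\le e^{-2x^2}. \tag{2.2.2}$$
The first bound holds because $V_N$ has a jump of size $c_i$. The second follows from symmetrization and Doob's inequality. The third is the bounded differences inequality of McDiarmid (1989).

Our examples are built in stages, indexed by all large $j$. Stage $j$ is a finite list of weights whose squares have sum asymptotic to $j!$. Let $N_j$ be its last index, and put $U_j=V_{N_j}-V_{N_{j-1}}$ and $d_j=(j!/\log j)^{1/2}$. Then $r_{N_j}\sim d_j$ and $\sigma_{N_{j-1}}=o(d_j)$. The $N_j$ eventually lie in distinct sets $\mathcal I_k$, with $\log k\sim\log j$. Independence, (2.2.2) and Lemma 2.2.1(ii) therefore give
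$$\sum_jP(\|U_j\|\le ad_j)/\log j=\infty\quad\Longrightarrow\quad\chi\le a. \tag{2.2.3}$$

**Proof of Theorem 2.2.1.** Under (2.1.1), $\mathcal I_k$ is nonempty for large $k$. Theorem 3.2.1(b) gives $P_k(a)=k^{-\pi^2/(8a^2)+o(1)}$, and Lemma 2.2.1 gives $\chi=\pi/\sqrt8$.

For the second assertion take $v,\ell,\eta$ from Lemma 3.2.3(iii). Let stage $j$ consist of $\lfloor(1-\eta)j!\rfloor$ weights $1$, followed by $\lfloor\eta v^{-2}\log j\rfloor$ weights $vd_j$. The upper limit in the statement is at most $v^2/(1-\eta)\le\kappa$. By Lemma 3.2.2, the series in (2.2.3) diverges for every $a>\ell/2$. Hence $\chi\le\ell/2<\pi/\sqrt8$. □

**Proof of Theorem 2.2.2.** Theorem 3.2.1(a) gives $P_k(a)\le k^{-(\log2)/(4a^2)+o(1)}$, and the lower bound follows from Lemma 2.2.1(i).

By (2.2.2), $P_k(a)=0$ unless $k\in\mathcal K(2a)$. So $\chi=\infty$ if all the series in the statement converge. Conversely, if $k\in\mathcal K(K)$ and $a\ge4K$, then $P_k(a)\ge(k+1)^{-25/a^2}$ by Lemma 2.2.2(i). So divergence of one series implies $\chi<\infty$.

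The weights $c_i=2^i$ have $\chi=\infty$. Now let $u\ge\sqrt{\log2}$, and put
$$b=ud_j,\qquad m=\lfloor(\log j-\sqrt{\log j})/(2u^2)\rfloor .$$
Let stage $j$ consist of $m$ weights $b$, then $m$ weights $-b$, then the two weights $\pm b/2$. By (2.2.2), $\chi\ge u/2$.

The weights of a stage sum to zero, so $U_j$ is constant between jumps. If the jumps occur in the order $-b/2,\,b,-b,\dots,b,-b,\,b/2$, then $\|U_j\|=b/2$. This has probability
$$\frac{(m!)^2}{(2m+2)!}\ \ge\ \frac{4^{-m}}{(2m+2)^2}\ \ge\ \frac{e^{\sqrt{\log j}}}{j(2m+2)^2}.$$
By (2.2.3), $\chi=u/2$. □

**Proof of Theorem 2.2.3.** Let $Q_k(a)$ be the general term of the series in (2.2.1), and let $a^*$ be the infimum. By Lemma 4.2, $\ell J_N(\ell)$ is nonincreasing and $J_N(\ell)\ge(\log2)\sigma_N^2/\ell^2$. Hence, for $a<a'$, there is $\delta>0$ with $Q_k(a)\le k^{-\delta}Q_k(a')$.

Theorem 3.2.1(c) gives $P_k(a)\le Q_k(a')$ and $Q_k(a)\le P_k(a')$ for large $k$. Thus part (i) of Lemma 2.2.1 applies to every $a<a^*$, and part (ii) to every $a>a^*$. □

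**Remarks.**

(1) We have not found the least value of $\chi$ over positive weights. It is smaller than $0.965$, whereas $\pi/\sqrt8=1.110\ldots$. Indeed, let stage $j$ consist of $\lfloor\frac49\log j\rfloor$ weights $\frac32d_j$. Lemma 2.2.2(ii) and (2.2.3) give $\chi\le\frac34(1+e^{-5/4})$.

(2) We do not obtain an analogue of (2.2.1) for weights of both signs, where arithmetic effects appear. With $m$ weights $1$ and $m$ weights $-1$, the event $\|V_N\|\le0.9$ has probability zero. Adding the two weights $\pm\frac12$ raises its probability to at least $4^{-m}/(2m+2)^2$.

**Proof of Lemma 2.2.1.** (i) Fix $a'<a$. Divide $[e^k,e^{k+1})$ into $\lceil B\log k\rceil$ equal intervals, and group the indices $N$ according to the interval containing $\sigma_N^2$. Let $n$ be the last index of a group. If $B$ is large, (2.2.2) gives
$$P(\|V_n-V_N\|\le(a-a')r_n)\ge\tfrac12$$
for every $N$ in the group. The sequence $r_N$ is eventually increasing. Stopping at the first $N$ in the group with $\|V_N\|\le a'r_N$, we find that such an $N$ exists with probability at most $2P_k(a)$. The Borel–Cantelli lemma gives $\chi\ge a'$.

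(ii) Divide the integers into consecutive runs, the run starting at $k$ having length $\lceil\log k\rceil$. In each run choose a $k$ maximizing $P_k(a)$. The chosen terms have a divergent sum over either the even or the odd runs.

This gives integers $k_j$ and indices $n_j\in\mathcal I_{k_j}$ with
$$\sum_jP(\|V_{n_j}\|\le ar_{n_j})=\infty,\qquad\sigma^2_{n_{j-1}}=O(\sigma^2_{n_j}/k_j).$$
By (2.2.2), $\sum_jP(\|V_{n_{j-1}}\|>\varepsilon r_{n_j})<\infty$ for each $\varepsilon>0$. So the independent events $\{\|V_{n_j}-V_{n_{j-1}}\|\le(a+\varepsilon)r_{n_j}\}$ have a divergent sum of probabilities. The two Borel–Cantelli lemmas give $\chi\le a+2\varepsilon$. □

**Proof of Lemma 2.2.2.** (i) Take $r=1$ and $f(x)=(1-x^2)_+^2$. We have $f''\ge-4$, with $f''\ge0$ for $|x|\ge1/\sqrt3$. Also $f\ge0.08$ for $|x|\le1/\sqrt3+1/4$. Taylor's formula therefore gives
$$(1+25u^2)f(x+u)-f(x)-uf'(x)\ge0\qquad(|u|\le1/4).$$
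Put $G(t)=\prod_{Y_i\le t}(1+25c_i^2)$. At $V_N(t)=x$, the process $G(t)f(V_N(t))$ has drift
$$\frac{G(t)}{1-t}\Big\{\sum_{Y_i>t}\big[(1+25c_i^2)f(x+c_i)-f(x)-c_if'(x)\big]-xf'(x)\Big\}\ge0 .$$
It is thus a bounded submartingale. Stopping when $|V_N|\ge1$ gives $1\le e^{25\sigma_N^2}P(\|V_N\|\le1)$.

(ii) For each ordering of the indices, cut $[0,1]$ into consecutive intervals of lengths $c_i/C$. Require each $Y_i$ to lie within $\eta/C$ of the midpoint of its interval. Then $V_N$ vanishes at the cut points and $\|V_N\|\le\ell/2+\eta$. These $N!$ events are disjoint, each has probability $(2\eta/C)^N$, and $C\le N\ell$.

(iii) Apply (i), with $r=8\eta$, to the weights of modulus at most $2\eta$. Apply (ii) to the others, of which there are at most $\sigma_N^2/(4\eta^2)$. The two parts are independent. □

## 3. SMALL BALL PROBABILITIES FOR THE WEIGHTED EMPIRICAL PROCESS

### 3.1. Introduction

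Small balls for random walks were studied by Mogul'skii (1974), whose division of time into blocks we use. For Lévy processes see Aurzada and Dereich (2009). Bertoin (1997) expressed the decay rate of a confined one-sided Lévy process through a zero of a scale function, and $h_z$ plays that role here. For equal weights the same function occurs in exact formulas for the Kolmogorov statistic; see Durbin (1968).

On short intervals the weighted empirical process resembles a Lévy process; compare Kallenberg (1973). However, each weight is used exactly once, and this constraint changes the exponential rate. We account for it by a supremum over tilts, in the spirit of Donsker and Varadhan (1975).

A *system* is a finite family of nonzero weights $u_i$. Its *size* is $L=\sum u_i^2$, and its *profile* is the probability measure $L^{-1}\sum u_i^2\delta_{u_i}$. Let $\Phi$ be the space of functions $\phi(u)=\theta u+u^2w(u)$ with $\theta$ real and $w$ continuous. Put $T_i=LY_i$ and
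$$W^\phi(t)=\sum_i\phi(u_i)[\mathbf 1(T_i\le t)-t/L],\qquad0\le t\le L .$$
For $\phi(u)=u$ we write $W$. This is the weighted empirical process with time rescaled.

Let $\nu$ be a finite measure with compact support. Take a Brownian motion $B$ and an independent compensated Poisson measure $\tilde{\mathcal N}$ with intensity $u^{-2}\nu(du)\,dt$ on $u\ne0$. Define
$$X^\phi(t)=\theta\sqrt{\nu\{0\}}\,B(t)+\int\phi(u)\,\tilde{\mathcal N}([0,t],du).$$
Write $X$ when $\phi(u)=u$, and let $R_T=\sup_{[0,T]}X-\inf_{[0,T]}X$. Set
$$q_T(\phi,\ell)=E[e^{X^\phi(T)};R_T\le\ell],\qquad\Lambda(\nu,\ell)=\sup_{\phi\in\Phi}\ \sup_{T>0}\ \{-T^{-1}\log q_T(\phi,\ell)\}. \tag{3.1.1}$$

We record four elementary facts.

First, $q_{T+S}\le q_Tq_S$, so the supremum over $T$ is a limit as $T\to\infty$.

Second, $\Lambda(a\nu,\ell)=a\Lambda(\nu,\ell)$ for $a>0$. Multiplying $\ell$ and the points of the support by $a$ divides $\Lambda$ by $a^2$.

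Third, $\Lambda(\cdot,\ell)$ is weakly lower semicontinuous on the measures carried by a fixed compact set. Indeed, $q_T$ is the infimum of the corresponding expectations with the range taken over finitely many times. Each of these is upper semicontinuous in $\nu$, by convergence of characteristic functions and boundedness of exponential moments.

Fourth, for an interval $I$ of length $|I|>\ell$ and either choice of sign,
$$(|I|-\ell)\,q_T(\phi,\ell)\le\int_IE[e^{X^\phi(T)};\ x\pm X\in I\text{ on }[0,T]]\,dx . \tag{3.1.2}$$

### 3.2. Uniform small ball estimates

**Theorem 3.2.1.** For each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $N\ge1$, let $c=(c_1,\dots,c_N)$ be nonzero real weights, and let $0<r\le\delta\sigma_N$. Put $p=P(\|V_N\|\le r)$.

(a) In all cases, $\log p\le-(1-\varepsilon)\frac{\log2}{4}\,\sigma_N^2/r^2$.

(b) If $\max|c_i|\le\delta r$, then $|\log p+\frac{\pi^2}8\sigma_N^2/r^2|\le\varepsilon\sigma_N^2/r^2$.

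(c) If all $c_i>0$, then
$$\exp\{-J(c,2(1-\varepsilon)r)\}\le p\le\exp\{-J(c,2(1+\varepsilon)r)\}.$$

The stages used in the proof of Theorem 2.2.2 show that the constant in (a) is best possible.

Theorem 3.2.1 will follow from three lemmas. In the first two we consider a sequence of systems with uniformly bounded weights, with $L\to\infty$, and with profiles converging weakly to $\nu$.

**Lemma 3.2.1.** For every $\ell>0$,
$$\limsup L^{-1}\log P(\|W\|\le\ell/2)\le-\Lambda(\nu,\ell).$$

**Lemma 3.2.2.** If the weights lie in $[-o(1),\ell]$, then for every $\ell'>\ell$,
$$\liminf L^{-1}\log P(\|W\|\le\ell'/2)\ge-\Lambda(\nu,\ell).$$

**Lemma 3.2.3.** (i) $\Lambda(\delta_0,\ell)=\pi^2/(2\ell^2)$.

(ii) $\Lambda(\nu,\ell)\ge(\log2)/\ell^2$ for every compactly supported probability measure $\nu$.

(iii) For each $\kappa>0$ there are $0<v<\ell<\pi/\sqrt2$ and $0<\eta<1/2$ such that $2v^2\le\kappa$ and $\Lambda((1-\eta)\delta_0+\eta\delta_v,\ell)<1$.

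**Proof of Theorem 3.2.1.** Take $r=1$. If an assertion fails, it fails along a sequence of systems with $L\to\infty$. When some $|c_i|>2$ we have $p=0$ and, for positive weights, $J(c,2-2\varepsilon)=\infty$. So we may assume that all $|c_i|\le2$ and that the profiles converge to some $\nu$.

Part (a) follows from Lemmas 3.2.1 and 3.2.3(ii). In (b) the largest weight tends to zero, so $\nu=\delta_0$. We use Lemma 3.2.3(i), Lemma 3.2.1 with $\ell=2$, and Lemma 3.2.2 with $\ell\uparrow\ell'=2$.

For (c) we use Lemmas 4.1–4.3. The quantity $\limsup L^{-1}J(c,2+\varepsilon)$ is positive, finite and at most $\Lambda(\nu,2)$. Since $\ell J(c,\ell)$ is nonincreasing,
$$\limsup L^{-1}J(c,2+2\varepsilon)<\Lambda(\nu,2).$$
With Lemma 3.2.1 this proves the upper bound.

For the lower bound we may assume all $c_i<2-2\varepsilon$. Then $\liminf L^{-1}J(c,2-\varepsilon)$ is positive and finite, and it is at least $\Lambda(\nu,2-\varepsilon)$ by lower semicontinuity. Hence
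$$\liminf L^{-1}J(c,2-2\varepsilon)>\Lambda(\nu,2-\varepsilon),$$
and Lemma 3.2.2 completes the proof. □

The proofs of the lemmas require two preliminary results. Let $\mathcal F_t$ be generated by the points $T_i\le t$ with their labels, and let $A=\{i:T_i>t\}$. Given $\mathcal F_t$, the points indexed by $A$ are independent and uniform on $(t,L]$. Direct calculation gives
$$W^\phi(t+s)-W^\phi(t)=Z^\phi(s)-\frac{s}{L-t}W^\phi(t), \tag{3.2.1}$$
where
$$Z^\phi(s)=\sum_{i\in A}\phi(u_i)\Big[\mathbf 1(T_i\le t+s)-\frac s{L-t}\Big].$$
Again we omit the superscript when $\phi(u)=u$. The measure $\nu_t=(L-t)^{-1}\sum_{i\in A}u_i^2\delta_{u_i}$ satisfies
$$\int u^j\,d\nu_t=\int u^j\,d\nu_0-\frac{W^{u^{j+2}}(t)}{L-t},\qquad j\ge0 . \tag{3.2.2}$$

**Lemma 3.2.4.** Consider a sequence of systems with uniformly bounded weights, together with times $t$ and sets $A$, such that $L-t\to\infty$ and $\nu_t\to\nu'$. Fix $T>0$ and let $X$ correspond to $\nu'$. Under the conditional laws, $Z\Rightarrow X$ in $D[0,T]$, jointly with $Z^\phi(T)\Rightarrow X^\phi(T)$ for any finitely many $\phi\in\Phi$. Moreover, $Ee^{Z^\phi(T)}$ is bounded for each $\phi$.

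**Proof.** Let $f(u,s)$, $0\le s\le T$, be a step function of $s$ with values in $\Phi$, so that $|f(u,s)|\le K|u|$ on the weights. By independence, the corresponding linear combination of increments has a characteristic function with logarithm
$$\iint\frac{e^{if}-1-if}{u^2}\,d\nu_t\,ds+O\Big(\frac1{L-t}\Big).$$
The integrand extends continuously to $u=0$. This proves convergence of the finite-dimensional laws. The same calculation with real exponents bounds the exponential moments.

For $s_1\le s\le s_2$, Lemma 3.2.2 of Vanderzanden (1980) gives
$$E|Z(s)-Z(s_1)|^2|Z(s_2)-Z(s)|^2\le3\nu_t(\mathbb R)^2(s_2-s_1)^2 .$$
By Theorem 15.6 of Billingsley (1968), this upgrades finite-dimensional convergence to convergence in $D[0,T]$. □

**Lemma 3.2.5.** Let $\nu\ne0$ be carried by $[0,\ell]$, let $I$ be an open interval with $|I|>\ell$, and let $x,y\in I$. With positive probability, $x+X$ reaches $y$ while staying in a compact subinterval of $I$. The same holds for $x-X$.

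**Proof.** Choose $[\alpha,\beta]\subset I$ of length greater than $\ell$, with $x,y\in(\alpha,\beta)$. The process $X$ is a nonconstant Lévy martingale with bounded jumps. It therefore leaves any bounded open interval containing its starting point through each side with positive probability. It has no negative jumps, so it can descend exactly to any lower level without passing $\beta$.

Let $u^*$ be the largest point of the support of $\nu$. Choose $y'\in(\max(y,\alpha+\ell),\beta)$ and put $z=y'-u^*>\alpha$. If $x<z$, let the path leave $(\alpha,z)$ upwards; it lands in $[z,y']$. In either case it can then descend to $z$.

If $u^*=0$, then $z>y$. Otherwise a jump of size close to $u^*$ within a short time takes the path into $(y,\beta)$. From there it can descend to $y$. Each step has positive probability. The last assertion follows by reflection. □

**Proof of Lemma 3.2.1.** Fix $T>0$, $\phi\in\Phi$ and $\tau\in(0,1)$. Divide $[0,L]$ into $M=\lfloor L/T\rfloor$ blocks of length $T$ and a final shorter block. Let $v_j$ be the sum of the $u_i^2$ with $T_i$ in block $j$. If $|u_i|\le K$, then
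$$Ee^{\lambda v_j}\le\exp\{T(e^{\lambda K^2}-1)/K^2\}\qquad(\lambda>0).$$
Taking $\lambda K^2=\log L$ gives
$$L^{-1}\log P(\max_jv_j>L/\sqrt{\log L})\to-\infty .$$
It therefore suffices to bound $P(\mathcal A)$, where $\mathcal A$ is the event that $\max_j v_j\le L/\sqrt{\log L}$ and that $W$ has range at most $\ell$ on every block.

Fix $\psi\in\Phi$. On $\mathcal A$ the block increments $a_j$ of $W^\psi$ satisfy $|a_j|=O(1+v_j)$. Thus $\sum a_j^2=o(L^2)$ and $\sum_{j\le M}a_j=o(L)$, uniformly on $\mathcal A$. Both $\mathcal A$ and the law of the points are invariant under permutations of the first $M$ blocks.

For a random permutation of $M$ centered numbers, the partial sums $S_m$ have $E\max_m S_m^2$ bounded by a constant times the sum of squares. (Apply Doob's inequality to the martingale $S_m/(M-m)$, $m\le M/2$, and reverse time.) Consequently
$$E\big[\max_{j\le M}|W^\psi(jT)|^2\,\big|\,\mathcal A\big]=o(L^2).$$

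By a diagonal argument there are deterministic $\eta\to0$ and $d\to\infty$ with the following property. Call a time $t$ *regular* if $|W^\psi(t)|\le\eta L$ for $\psi=\phi,u,u^2,\dots,u^d$. Then, given $\mathcal A$, all the times $jT$, $j\le M$, are regular with probability at least $1/2$.

Along any sequence of regular times $t\le(1-\tau)L$, (3.2.2) gives $\nu_t\to\nu$, and the drifts in (3.2.1) for $W$ and $W^\phi$ tend to zero. By Lemma 3.2.4, uniformly over such times,
$$E\big[e^{W^\phi(t+T)-W^\phi(t)};\ \text{range of }W\text{ on }[t,t+T]\le\ell\ \big|\ \mathcal F_t\big]\le q_T(\phi,\ell)+o(1).$$
Iterating over $m=\lfloor(1-\tau)L/T\rfloor$ blocks yields
$$\tfrac12e^{-\eta L}P(\mathcal A)\le(q_T(\phi,\ell)+o(1))^m .$$
Take logarithms and pass to the limit. Then let $\tau\to0$ and optimize over $T$ and $\phi$. □

**Proof of Lemma 3.2.2.** We may assume $\Lambda(\nu,\ell)<\infty$. Fix $\lambda>\Lambda(\nu,\ell)$ and $\tau\in(0,1)$. Write $\ell'=\ell+8\varepsilon$ and $\ell_1=\ell+2\varepsilon$.

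By Lemma 4.3 there are an integer $d$ and $\eta\in(0,\tau)$ such that
$$\nu'\ne0\qquad\text{and}\qquad\Lambda(\nu',\ell_1)<\lambda \tag{3.2.3}$$
whenever $\nu'$ is carried by $[0,\ell]$ and its moments of orders $0,\dots,d-1$ are within $\eta/\tau$ of those of $\nu$.

*Step 1.* Let $\nu'$ be such a measure, let $\phi\in\Phi$, and let $|x|\le\varepsilon$. We claim that, for some $s\ge1$,
$$E\Big[e^{X^\phi(s)};\ \sup_{[0,s]}|x+X|<\ell'/2,\ |x+X(s)|<\varepsilon\Big]>e^{-\lambda s}. \tag{3.2.4}$$

Put $I=(-\ell'/2,\ell'/2)$. Given a starting point in $I$ and a nonempty open target in $I$, consider the expectation of $e^{X^\phi}$ over paths that stay in a compact subinterval of $I$ and end in the target. By Lemma 3.2.5 it is positive for some deterministic duration. It is also lower semicontinuous in the starting point. Hence, for starting points in a compact subset of $I$, finitely many durations suffice and the expectations have a positive lower bound.

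Take a finite $\varepsilon$-net $F$ of $[-\ell_1/2,\ell_1/2]$. For each $T$, some $y\in F$ satisfies
$$E\Big[e^{X^\phi(T)};\ \sup_{[0,T]}|y+X|\le\ell_1/2+\varepsilon\Big]\ge q_T(\phi,\ell_1)/|F|\ge e^{-T\Lambda(\nu',\ell_1)}/|F| .$$
Move from $x$ to within $\varepsilon$ of $y$, run this event for time $T$, and then move into $(-\varepsilon,\varepsilon)$. The two moves cost a factor independent of $T$. The total duration takes one of a bounded number of values $T+O(1)$. By (3.2.3), one of these values satisfies (3.2.4) when $T$ is large.

*Step 2.* Let $D=(W^{u^2},\dots,W^{u^{d+1}})$, with Euclidean norm $|D|$, and put $K=(\lambda+1)/\eta^2$. Call the state $(t,A)$ *admissible* if
$$t\le(1-\tau)L,\qquad|W(t)|\le\varepsilon,\qquad|D(t)|\le\eta L .$$
Let $\mathcal G(t,s)$ be the event that $\sup_{[t,t+s]}|W|<\ell'/2$ and $|W(t+s)|<\varepsilon$. We claim that there is $S<\infty$ such that, far enough along the sequence, every admissible state has an $s\in[1,S]$ with
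$$E\big[e^{-K(|D(t+s)|^2-|D(t)|^2)/L};\ \mathcal G(t,s)\ \big|\ \mathcal F_t\big]\ge e^{-\lambda s}. \tag{3.2.5}$$

Otherwise take a sequence of counterexamples with $S\to\infty$. Along a subsequence,
$$W(t)\to x,\qquad\nu_t\to\nu',\qquad D(t)/L\to g,\qquad D(t)/(L-t)\to g',$$
where $g'$ is a positive multiple of $g$. By (3.2.2), $\nu'$ satisfies (3.2.3). Put $\phi(u)=-2K\sum_{j=1}^dg_ju^{j+1}$ and choose $s$ from Step 1.

By (3.2.1) and Lemma 3.2.4, the exponent in (3.2.5) converges in law, jointly with the path, to
$$X^\phi(s)+2Ks\langle g,g'\rangle\ \ge\ X^\phi(s).$$
The event in (3.2.4) is open. So (3.2.5) holds far enough along the subsequence, which is a contradiction.

*Step 3.* Start at $t=0$ and apply (3.2.5) repeatedly, for as long as the events $\mathcal G$ occur and the state is admissible. Let $t^*$ be the final time, and let $\mathcal G^*$ be the event that all the events $\mathcal G$ occurred. Iterating (3.2.5) gives
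$$1\le E\big[e^{\lambda t^*-K|D(t^*)|^2/L};\mathcal G^*\big]\le e^{\lambda L}P(\mathcal G^*,\,|D(t^*)|\le\eta L)+e^{-L}.$$

On the last event $t^*>(1-\tau)L$, so the unused weights have sum of squares
$$L-t^*-W^{u^2}(t^*)\le2\tau L .$$
By (3.2.1), after time $t^*$ the process $W$ is within $\varepsilon$ of the weighted empirical process of these weights. By Lemma 2.2.2(iii), the latter has norm at most $\ell/2+\varepsilon$ with conditional probability at least $e^{-2K'\tau L}$. Here $K'$ depends only on $\ell$ and $\varepsilon$. Therefore
$$P(\|W\|\le\ell'/2)\ge\tfrac12e^{-(\lambda+2K'\tau)L}$$
far enough along the sequence. Let $\tau\to0$ and $\lambda\downarrow\Lambda(\nu,\ell)$. □

**Proof of Lemma 3.2.3.** (i) Here $X^\phi=\theta B$, which is bounded on $\{R_T\le\ell\}$. The assertion follows from (3.1.2) and the classical decay rate $\pi^2/(2|I|^2)$ for Brownian motion confined to an interval $I$.

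(ii) Let $|I|=\ell'>\ell$ and $\gamma=(\log2)/\ell'^2$. If $f$ vanishes outside $I$ and $\|f\|_2=1$, we claim that
$$\int f(x)f(x+u)\,dx\le e^{-\gamma u^2}. \tag{3.2.6}$$
We may assume $u\ne0$ and $k=\lfloor\ell'/|u|\rfloor\ge1$. A progression of step $u$ meets $I$ in at most $k+1$ points. The largest eigenvalue of the path on $k+1$ vertices then bounds the integral by $\cos(\pi/(k+2))$, as in Boas and Kac (1945).

This cosine is at most $2^{-1/k^2}$. There is equality for $k=1$, and for $k\ge2$ we use $\cos x\le e^{-x^2/2}$ and $k+2\le2k$. Since $1/k\ge|u|/\ell'$, (3.2.6) follows.

Take $\phi=\gamma u^2$. Then $Ee^{X^\phi(T)}=e^{(\beta-\gamma)T}$, where $\beta=\int(e^{\gamma u^2}-1)u^{-2}d\nu$. Under the probability tilted by $e^{X^\phi}$, $X$ is again a Lévy process. Denote its semigroup by $\tilde P_s$. Its characteristic function at time $s$ has modulus $e^{-s\Psi(\xi)}$, where
$$\Psi(\xi)=\int e^{\gamma u^2}\,\frac{1-\cos\xi u}{u^2}\,d\nu .$$
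Let $\Psi_\delta\le\Psi$ be the bounded function obtained by discarding $0<|u|\le\delta$ and replacing the contribution of $u=0$ by $\nu\{0\}(1-\cos\delta\xi)/\delta^2$. With the unitary Fourier transform, (3.2.6) gives
$$\int\Psi_\delta|\hat f|^2\ \ge\ \beta_\delta:=\int_{|u|>\delta}\frac{e^{\gamma u^2}-1}{u^2}\,d\nu+\nu\{0\}\frac{1-e^{-\gamma\delta^2}}{\delta^2}.$$
By Plancherel's theorem, $\mathbf 1_I\tilde P_s\mathbf 1_I$ has $L^2$ norm at most $1-s\beta_\delta+O(s^2)$.

Apply this $m$ times with $s=T/m$, let $m\to\infty$, and then let $\delta\to0$. Since $\beta_\delta\to\beta$, (3.1.2) gives
$$(\ell'-\ell)\,q_T(\phi,\ell)\le\ell'e^{-\gamma T}.$$
Thus $\Lambda(\nu,\ell)\ge\gamma$. Let $\ell'\downarrow\ell$.

(iii) Let $f(x)=\sin x$ on $(0,\pi)$ and $f=0$ elsewhere. For $0<u<\pi$, expand $f(x+u)=\sum_{k\ge1} a_k\sin kx$ on $(0,\pi)$. Then $\sum a_k^2\le1$ and
$$a_1=\cos u+(\sin u-u\cos u)/\pi=1-u^2/2+u^3/(3\pi)+O(u^4).$$
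Fix a small $u$ with $a_1>e^{-u^2/2}$, and then $S$ with $a_1-2/S>e^{-u^2/2}$. Let $P_s$ be the Brownian semigroup killed outside $(0,\pi)$. Since $|\sin kx|\le kf(x)$ and $\sum_{k\ge2}k^2/(k^2-1)^2<1$,
$$\int_0^Se^{s/2}P_s[f(\cdot+u)]\,ds\ge(a_1S-2)f. \tag{3.2.7}$$

Take $\nu=\delta_0+\rho u^2\delta_u$ with $\rho S<1$. Then $X(t)=B(t)+u(\mathcal N(t)-\rho t)$, where $\mathcal N$ is a Poisson process of rate $\rho$. For any $\phi\in\Phi$ there is $y>0$ with
$$e^{X^\phi(t)}=e^{\theta X(t)}y^{\mathcal N(t)-\rho t}.$$
On $\{R_t\le\pi\}$, Girsanov's theorem removes the drift $-\rho u$ with a density at least a constant times $e^{-\rho^2u^2t/2}$.

Now keep only the paths with at most one jump in each period of length $S$. By (3.2.7), each period multiplies $f$ by at least $e^{-S/2-\rho S}(1+\rho y(a_1S-2))$. Hence
$$\lim_{t\to\infty}\{-t^{-1}\log q_t(\phi,\pi)\}\le\tfrac12+\rho+\rho\log y+\tfrac12\rho^2u^2-S^{-1}\log(1+\rho y(a_1S-2)).$$
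Concavity of the logarithm gives $\log(1+x)\ge p\log(x/p)+p(1-p)$ for $0<p<1$. With $p=\rho S$ this eliminates $y$:
$$\Lambda(\nu,\pi)\le\tfrac12-\rho\log(a_1-2/S)+\rho^2(S+u^2/2).$$
For small $\rho$ the right side is less than $\frac12(1+\rho u^2)$.

The probability measure $\nu/(1+\rho u^2)$ thus has $\Lambda(\cdot,\pi)<a^2$ for some $0<a<1/\sqrt2$. Rescale by $a$, taking $\ell=a\pi$ and $v=au$. Since $u$ and $\rho$ may be arbitrarily small, (iii) follows. □

## 4. APPENDIX

Here we establish the properties of $J$ and $\Lambda$ used above. The only lemmas of Section 3 that we use are 3.2.3(ii) and 3.2.5. In Lemmas 4.1 and 4.2, $c=(c_1,\dots,c_N)$ is positive and $\sigma^2=\sum c_i^2$.

**Lemma 4.1.** If $\nu$ is the profile of $c$, then $J(c,\ell)=\sigma^2\Lambda(\nu,\ell)$.

**Proof.** For the measure $\sigma^2\nu$ we have $X(t)=\sum c_i\mathcal N_i(t)-Ct$, with independent unit Poisson processes $\mathcal N_i$. Put $y_i=e^{\phi(c_i)}$ and $G_t=\prod y_i^{\mathcal N_i(t)}$. Then
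$$\sigma^2\Lambda(\nu,\ell)=\sup_y\Big\{\sum\log y_i-\beta(y)\Big\},\qquad\beta(y)=\lim_{T\to\infty}T^{-1}\log E[G_T;R_T\le\ell].$$
Here $y$ ranges over positive vectors that are constant on equal weights. The same restriction may be imposed on $z$ in (2.1.3), since averaging $z$ over equal weights preserves $h_z$ and does not decrease the objective.

For real $b$ put
$$\theta=(N+b)/C,\qquad z_i=y_ie^{-\theta c_i}/C,\qquad H(x)=e^{\theta x}h_z(x).$$
Then $\sum\log y_i-b=\sum\log(eCz_i)$. With right derivatives,
$$CH'(x)+\sum_i[y_iH(x-c_i)-H(x)]=bH(x),\qquad x\ge0. \tag{4.1}$$
So $e^{-bt}G_tH(x-X(t))$, stopped when $x-X$ becomes negative, is a martingale.

If $h_z>0$ on $[0,\ell]$, it is positive on a slightly longer interval. Optional stopping and (3.1.2) then give $\beta(y)\le b$.

Suppose instead that $h_z$ has its first zero at $x_0\le\ell$. The process $-X$ leaves $[0,x_0)$ either at $x_0$ or below $0$, and the martingale vanishes in both cases. Hence
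$$1\le(\max_{[0,x_0]}H)\,e^{-bT}E[G_T;R_T\le\ell],$$
so $\beta(y)\ge b$.

The first implication, with $b=0$, gives $J\le\sigma^2\Lambda$. The second shows that $z$ is feasible whenever $b>\beta(y)$, which gives the reverse inequality. □

**Lemma 4.2.** We have $J(c,\ell)\ge(\log2)\sigma^2/\ell^2$, and $\ell J(c,\ell)$ is nonincreasing in $\ell$. For almost every $\ell>\max c_i$ there are numbers $y_i\ge1$ and a log-concave probability density $H$ on $[0,\ell]$ such that:

(i) $\sum\log y_i=J(c,\ell)$;

(ii) equation (4.1) holds on $(0,\ell)$ with $b=0$;

(iii) $H*H$ has a mode at $\ell$.

**Proof.** The lower bound follows from Lemmas 4.1 and 3.2.3(ii).

Let $\ell>\max c_i$. For feasible $z$, $h_z$ is nonincreasing on $[0,\ell]$. With $\varepsilon=\min(c_i,\ell-c_i)$,
$$h_z(c_i)>h_z(c_i)-h_z(c_i+\varepsilon)\ge z_i\varepsilon h_z(c_i).$$
So the feasible set is bounded and $J(c,\ell)$ is finite. Being nonincreasing, $J(c,\cdot)$ is differentiable almost everywhere. Fix a point $\ell$ of differentiability.

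A maximizing sequence has a positive limit point $z$. The function $h=h_z$ is nonnegative on $[0,\ell]$. It has a zero there, for otherwise $z$ could be increased. At its first zero the right derivative is strictly negative, so this zero is $\ell$.

We show that $h$ is log-concave on $[0,\ell)$. The function $\psi=-h'/h$ is a nonnegative fixed point of
$$(\mathcal T\psi)(x)=\sum_{c_i\le x}z_i\exp\int_{x-c_i}^x\psi .$$
The map $\mathcal T$ preserves order, and it preserves the class of nonnegative nondecreasing functions. The iterates of $0$ therefore increase to a nondecreasing fixed point $\psi^*\le\psi$. Since $\exp(-\int_0^x\psi^*)$ solves (2.1.2), uniqueness gives $\psi^*=\psi$. As convolution preserves log-concavity (Ibragimov, 1956), $k=h*h$ is log-concave on $(0,\ell]$.

The Laplace transform of $h$ is $(s+\sum z_ie^{-sc_i})^{-1}$. It yields $\partial h(x)/\partial z_i=-k(x-c_i)$ and
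$$xh(x)=k(x)-\sum z_ic_ik(x-c_i),\qquad k'(x)=h(x)-\sum z_ik(x-c_i). \tag{4.2}$$

For $z'$ near $z$, the first zero $\zeta(z')$ of $h_{z'}$ is continuously differentiable, with $\partial_i\zeta(z)=k(\ell-c_i)/h'(\ell)$. Moreover,
$$J(c,\zeta(z')-0)\ge\sum\log(eCz_i'),$$
with equality at $z'=z$. Differentiating gives $J'(\ell)\,\partial_i\zeta(z)=1/z_i$. Thus $z_ik(\ell-c_i)$ equals $\rho:=h'(\ell)/J'(\ell)>0$ for every $i$.

Now (4.2) gives $k(\ell)=\rho C$ and $k'(\ell)=-\rho N$. Differentiate the first identity in (4.2) at $\ell$ and divide by $\rho$. By log-concavity,
$$-\ell J'(\ell)=N+\sum_ic_i\frac{k'(\ell-c_i)}{k(\ell-c_i)}\ \ge\ N+\sum_i\log\frac{k(\ell)}{k(\ell-c_i)}=J(c,\ell).$$
Since $\log J$ is nonincreasing, we may integrate this almost everywhere inequality. It follows that $\ell J(c,\ell)$ is nonincreasing.

Finally, let $H$ be the normalization of $e^{Nx/C}h(x)\mathbf 1_{[0,\ell]}(x)$, and let $y_i=Cz_ie^{Nc_i/C}$. Then (i) and (ii) hold. The log-concave function $H*H$ has derivative zero at $\ell$, which gives (iii). Also $y_i=(H*H)(\ell)/(H*H)(\ell-c_i)\ge1$. □

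**Lemma 4.3.** Let $\nu_n\to\nu\ne0$ weakly, all measures being carried by $[0,\ell]$, and let $\ell'>\ell$. Then $\limsup\Lambda(\nu_n,\ell')$ is finite and at most $\Lambda(\nu,\ell)$.

**Proof.** By homogeneity we may consider probability measures. Profiles of positive systems are dense among these. By lower semicontinuity, we may therefore assume that each $\nu_n$ is the profile of a positive system, of size $L_n$.

Decreasing $\ell'$ slightly, assume that the last part of Lemma 4.2 applies at $\ell'$ for every $n$. Let $H_n$ and $y_i$ be as given there, and put $\mu_n=L_n^{-1}\sum(y_i-1)\delta_{c_i}$. Pass to a subsequence realizing the upper limit, along which the laws with densities $H_n$ converge to a law $H$.

The law $H$ is unimodal, so its support is an interval. The law $H*H$ is unimodal about $\ell'$, so its support contains $\ell'$. Hence $\ell'/2$ lies in the support of $H$.

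Write $\ell'=\ell+5\varepsilon$. Convolve $H_n$ and $H$ with a smooth density that is positive exactly on $(-\varepsilon,\varepsilon)$, obtaining $G_n$ and $G$. Then $G_n\to G$ uniformly with all derivatives, and $G(\ell'/2)>0$. The generator of $-X$ is
$$\mathcal L_\nu G(x)=\int\frac{G(x-u)-G(x)+uG'(x)}{u^2}\,d\nu(u).$$
On $I=(\varepsilon,\ell'-\varepsilon)$, equation (4.1) becomes
$$\mathcal L_{\nu_n}G_n(x)+\int G_n(x-u)\,d\mu_n(u)=0. \tag{4.3}$$
Thus $\mathcal L_\nu G\le0$ on $I$. So $G(x-X)$ is a nonnegative supermartingale up to the exit from $I$, and Lemma 3.2.5 gives $G>0$ on $I$.

Put $I'=[2\varepsilon,\ell'-2\varepsilon]$, which has length greater than $\ell$. Evaluating (4.3) at its right endpoint shows that the masses of the $\mu_n$ are bounded. Since
$$\Lambda(\nu_n,\ell')=L_n^{-1}\sum\log y_i\le\mu_n(\mathbb R),$$
the upper limit is finite. We may assume $\mu_n\to\mu$. Then (4.3) holds for $\nu$, $\mu$ and $G$.

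Divide $[0,\ell]$ into intervals $B_0\ni0,B_1,\dots,B_m$ of length at most $\delta$, with division points that are not atoms of $\mu$ or $\nu$. Write $\Pi=u^{-2}\nu$ on $u>0$. For $j\ge1$ with $\Pi(B_j)>0$, put $\phi=\log(1+\mu(B_j)/\Pi(B_j))$ on $B_j$. Put $\phi=0$ elsewhere.

Use $\log y\le y-1$ on $B_0$ and Jensen's inequality on the other intervals. This gives
$$\limsup\Lambda(\nu_n,\ell')\le\mu(B_0)+\int\phi\,d\Pi. \tag{4.4}$$
Since $G$ is nonnegative, Lipschitz, and bounded away from zero on $I'$, the limiting form of (4.3) gives
$$\mathcal L_\nu G(x)+\int G(x-u)(e^{\phi(u)}-1)\,d\Pi(u)\le(K\delta-\mu(B_0))\,G(x),\qquad x\in I', \tag{4.5}$$
with $K$ independent of $\delta$.

Approximate $\phi$ boundedly in $L^1(\Pi)$ by continuous functions vanishing near $0$. We may then take $\phi\in\Phi$, at the cost of adding $\delta$ to the right side of (4.4) and increasing $K$ by $1$. By (4.5),
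$$\exp\Big\{X^\phi(t)+t\Big(\int\phi\,d\Pi+\mu(B_0)-K\delta\Big)\Big\}\,G(x-X(t))$$
is a supermartingale up to the exit from $I'$. By (3.1.2),
$$\Lambda(\nu,\ell)\ge\int\phi\,d\Pi+\mu(B_0)-K\delta .$$
Compare with (4.4) and let $\delta\to0$. □
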